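# The Price of Separation in Opportunistic Spectrum Access When All Channels Are Sensed

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation principle of Chen, Zhao, and Swami operates each spectrum sensor at the Neyman–Pearson point whose miss probability equals the collision limit ζ, and then trusts its output. We ask whether this is optimal when the channels are independent stationary Markov chains and all of them are sensed in every slot. As in the original optimality equation, the collision constraint is conditioned on the acknowledgement history.

The answer is no, even for identical channels. A memoryless transmitter can write a hash of its measurements into the acknowledgements and recover them one slot later, while revealing almost nothing about any one channel. For Gaussian energy detection at any signal-to-noise ratio, this beats separation once the channels are sufficiently slow and numerous.

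We then determine how much can be lost. If the channels are positively correlated in time and the false alarm probability is ε, separation loses at most a fraction ε² of the optimal throughput. Identical channels with a binary sensor approach this bound whenever ε + ε² + ζ/(1−ε) < 1. Under the same correlation assumption, a channel of unit bandwidth on which separation has long-run throughput v cannot be made to yield more than √v. This square-root law is approached at a sequence of values of v tending to zero. For negatively correlated channels, the worst-case loss is ε rather than ε².

**Index Terms:** Opportunistic spectrum access, separation principle, partially observable Markov decision process, random binning.

## I. Introduction

In opportunistic spectrum access (OSA), a secondary user senses licensed channels and transmits on those that appear idle, subject to a limit ζ on the probability of colliding with a primary user. Chen, Zhao, and Swami [1] modeled the joint design of the sensor, the sensing strategy, and the access strategy as a constrained partially observable Markov decision process (POMDP). For single-channel sensing they proved a separation principle (SP): set the miss probability to ζ, and access exactly when the sensor reports an idle channel.

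For multi-channel sensing, they showed that the SP design is optimal among designs that treat the channels separately. They also noted that a joint design can do better, by giving up a poor channel to learn about a good one. This explanation suggests that separation should be exact when the channels are independent and identical and all of them are sensed. No channel is then poorer than another, and there is no selection for the information to improve. In this paper we examine that case.

### A. Fundamental Design Tradeoffs

*Collision Budget: Recently Idle vs. Recently Busy.* The collision constraint is an average over the ways in which a channel can be busy. A transmitter that remembers its last measurement can avoid a channel that looked busy, and spend the saved budget on one that looked idle. This helps only if the recollection is private. Once the acknowledgements disclose it, the constraint applies to each case separately.

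*Acknowledgements: Storing vs. Revealing.* The transmitter of [1] retains only the acknowledgements. With several channels, however, its access decisions can write data into them. It must write enough to recover its old measurements with the help of the new ones, but too little to determine them from the acknowledgements alone.

### B. Main Results

Let ε be the false alarm probability of the SP sensor. All results concern independent stationary channels.

*Limits of Joint Design.* Suppose that the channels are positively correlated in time.

- No design uses more than a fraction 1/(1+ε) of the idle slots it senses, whatever its sensing policy. When all channels are sensed, the SP design therefore earns at least 1−ε² of the optimum, for every horizon and every number of channels (Theorem 1).
- When all channels are sensed, no design raises the long-run normalized throughput of a channel above the square root of its SP value (Theorem 2).

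Both bounds hold even if the transmitter remembers all its measurements.

*Achievability.* For many identical channels, all sensed, a coding theorem turns rules that use one slot of private memory into designs within the model of [1], under an entropy condition (Theorem 3). It has four consequences.

- With a binary sensor, the factor 1−ε² is the best possible whenever ε + ε² + ζ/(1−ε) < 1. For ζ = 0.05 this covers 0 < ε ≤ 0.56. For every ε, the factor cannot be improved uniformly in ζ and the horizon by more than 27/25 (Theorem 4).
- The square-root law is approached as the SP throughput decreases to 4 sin²(π/(4k+2)), for each k ≥ 2. In particular, the gain of joint design is unbounded (Theorem 5).
- With the Gaussian sensor of [1], separation is strictly suboptimal at every signal-to-noise ratio (SNR), if the channels are slow and numerous enough (Theorem 6).
- For negatively correlated channels, the trivial factor 1−ε cannot be improved (Proposition 1).

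### C. Related Work

The closest work is [1, Sec. V]. Its Proposition 3 shows that the SP design maximizes the instantaneous throughput for independent channels, given per-channel sensors. The proof uses the product form of the current belief. Our designs make the belief correlated although the channels evolve independently. The counterexamples mentioned in [1] are not quantified there.

Che, Zhang, and Gong [2] extended the principle to reactive primary users with single-channel sensing. Unnikrishnan and Veeravalli [3] used past measurements to select channels, but restricted access decisions to the current measurement. The restless bandit literature fixes the observation model and optimizes the selection [4]–[6]. We know of no earlier sharp comparison between the SP design and the optimal multi-channel design.

Using actions to signal to a later decision maker goes back to Witsenhausen [7]; see [8], [9] for coding treatments. Our coding tools are standard: Slepian–Wolf binning [10], and the near-uniformity of short hashes used in secret key agreement [11]–[13]. Schieler and Cuff [14] showed that hiding individual letters can be much cheaper than hiding a sequence. Here these ideas are applied to the collision constraint.

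### D. Organization

Section II states the model, and Section III gives the two upper bounds. Section IV presents the coding theorem, which Section V applies. Section VI concludes. Proofs are in the appendices.

## II. Network Model

There are $N$ channels with bandwidths $B_n$. The occupancies $S_n(t)\in\{0\text{ (busy)},1\text{ (idle)}\}$ are independent stationary Markov chains with

$$\alpha_n=\Pr\{S_n(t+1)=1\mid S_n(t)=0\},\qquad \beta_n=\Pr\{S_n(t+1)=1\mid S_n(t)=1\},$$

both in $(0,1)$. The idle probability is $\omega_n=\alpha_n/(1+\alpha_n-\beta_n)$. Channel $n$ is *positively correlated* if $\alpha_n\le\beta_n$. We drop the index $n$ when only one channel is involved.

*Spectrum Sensor.* Sensing channel $n$ gives a measurement $Y_n(t)$ whose law depends only on $S_n(t)$. Measurements are independent given the occupancies. Among randomized tests of $Y_n(t)$ that pass a busy channel with probability at most $x$, let $g_n(x)$ be the largest probability of passing an idle one. The function $g_n$ is concave and nondecreasing. For $\zeta\in(0,1)$, put

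$$q_n=g_n(\zeta),\qquad \epsilon_n=1-q_n .$$

The *SP test* is a test attaining $g_n(\zeta)$.

*Joint Design.* Let $\Phi_n(t)\in\{0,1\}$ be the access decision and $K_n(t)=S_n(t)\Phi_n(t)$ the acknowledgement (ACK). Let $\mathcal H_t$ be the ACK history of all channels through slot $t$. In slot $t$, a *design* uses $\mathcal H_{t-1}$ to choose $L$ channels and a randomized map from their current measurements to their access decisions. For every history of positive probability, it must satisfy

$$\Pr\{\Phi_n(t)=1\mid S_n(t)=0,\ \mathcal H_{t-1}\}\le\zeta\qquad\text{for all }n,t. \tag{1}$$

*Objective.* Let $V^*(T)$ be the supremum of $\mathbb E\sum_{t\le T}\sum_nB_nK_n(t)$ over designs. When $L=N$, applying the SP test to each channel earns

$$V_{\rm SP}(T)=T\sum_nB_n\omega_nq_n .$$

**Remarks.**

1. $V^*(T)$ is the value of the multi-channel optimality equation in [1, Sec. V-A] at the stationary belief. A randomized map into $\{0,1\}^L$ is a $2^L$-ary test whose outcome is trusted. Constraint (1) is the constraint of that equation, which is evaluated under the current belief. By backward induction, using the whole history in place of the belief does not change the value.

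2. A *design with recall* may also base its access decisions on past measurements and past private randomness, still subject to (1). Our upper bounds allow recall. Our constructions do not use it.

## III. Limits of Joint Design

### A. The Quadratic Bound

**Theorem 1.** *Let channel $n$ be positively correlated. For any $L$, any $T$, and any design with recall,*

$$\mathbb E\sum_{t\le T}K_n(t)\le\frac1{1+\epsilon_n}\,\mathbb E\,\#\{t\le T:\ \text{channel $n$ is sensed and idle}\}.$$

*In particular, if $L=N$ and all channels are positively correlated, then*

$$V_{\rm SP}(T)\ge\big(1-\max_n\epsilon_n^2\big)\,V^*(T). \tag{2}$$

*Proof:* A design can improve on the SP test only just after it has overlooked an idle slot. See Appendix A.

The same factor compares the SP design with any joint design on a common nonadaptive sensing schedule, such as round robin.

### B. The Square-Root Law

Theorem 1 is weak when ε is close to one. The next bound covers that regime.

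**Theorem 2.** *Let channel $n$ be positively correlated. For any $L$, any $T$, and any design with recall,*

$$\mathbb E\sum_{t\le T}K_n(t)\le T\sqrt{\beta_n\,\omega_nq_n}+1 .$$

*Proof:* We use a convex potential of the posterior probability that the channel is busy. See Appendix B.

When $L=N$, the SP design earns $\omega_nq_n$ ACKs per slot on channel $n$. No design earns more than the square root of this in the long run.

## IV. Acknowledgements as Memory

From now on, $L=N$ and the channels are identical, with unit bandwidth. Define

$$v_\infty=\liminf_{N\to\infty}\ \liminf_{T\to\infty}\ \frac{V^*(T)}{NT}.$$

The corresponding SP value is $\omega q$.

### A. Local Rules

The *age* of a channel in slot $t$ is the time since its last ACK before $t$, and is infinite if there was none. A *local rule* consists of a binary flag $U(t)$ computed from $Y(t)$, an integer $k\ge2$, and the following access decisions.

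- At age 1, use a test of $Y(t)$ that passes a busy channel with probability at most ζ.
- At age $a\in\{2,\dots,k\}$, access with some probability $\varphi_a(U(t-1),Y(t))$.
- At greater ages, use the SP test.

A local rule needs the previous flag, so it is not itself a design.

Start the rule with an ACK in slot 0, and let τ be the slot of the next ACK. We call slots $1,\dots,\tau$ an *excursion*. Its expected number of idle slots is

$$A=\sum_{a=1}^k\Pr\{S(a)=1,\ \tau\ge a\}+\frac{\Pr\{\tau>k\}}q . \tag{3}$$

By the renewal-reward theorem, the rule has throughput $1/\mathbb E\tau=\omega/A$.

Let $X_a=U(a)$ if $\tau\ge a$, and let $X_a$ be a blank otherwise. With entropies in bits, put

$$J_a=\min(\tau,a),\qquad R_a=H(X_a\mid X_{a+1},J_{a+1}),\qquad R=\sum_{a=1}^{k-1}R_a .$$

We impose two conditions.

- **(C1)** $\Pr\{\Phi(a)=1\mid S(a)=0,\ \tau\ge a\}<\zeta$ for $2\le a\le k$.
- **(C2)** $R_a<H(X_a\mid X_1,\dots,X_{a-1},J_k)$ for $1\le a<k$.

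Condition (C1) says that the rule is safe while the flags stay private. Condition (C2) says that fewer bits are needed to recover the flags than to expose them.

### B. The Coding Theorem

Let $C>0$ be the capacity of the binary channel that always maps 0 to 0, and maps 1 to 1 with probability $\omega q$.

**Theorem 3.** *If a local rule satisfies (C1) and (C2), then*

$$v_\infty\ge\frac{\omega}{A\,(1+R/C)} .$$

*Proof:* We reserve some channels to store hashes of the flags of the others. See Appendix C.

The resulting design satisfies (1) exactly, for every history. For $k=2$, condition (C2) is easy to check.

**Lemma 1.** *Let $k=2$ and $\alpha\ne\beta$, and let the flag have different laws on idle and busy channels. If $U(1)$ and $S(1)$ are dependent given $\tau\ge2$, then (C2) holds. Also, $R\le H(U(1))$.*

*Proof:* The two sides of (C2) differ by $\Pr\{\tau\ge2\}\,I(U(1);U(2)\mid\tau\ge2)$. The probability $\Pr\{U(2)=1\mid U(1),\tau\ge2\}$ is a nonconstant affine function of $\Pr\{S(1)=1\mid U(1),\tau\ge2\}$, so this mutual information is positive. The bound on $R$ follows from $X_1=U(1)$. ∎

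## V. The Price of Separation

By *slow channels* we mean the family

$$\alpha=\omega/m,\qquad 1-\beta=(1-\omega)/m,$$

with $\omega\in(0,1)$ fixed and $m$ large. These channels are positively correlated.

The *binary sensor* with parameter $\delta\in(\zeta,1)$ always reads $Y=1$ on an idle channel. On a busy channel it reads $Y=1$ with probability δ and $Y=0$ otherwise. Here $q=\zeta/\delta$, and the SP test accesses with probability $q$ when $Y=1$.

### A. Tightness of the Bounds

**Theorem 4.** *Consider slow channels and the binary sensor with $\delta=\zeta/(1-\epsilon)$, where $0<\epsilon<1$.*

*(i) If $\epsilon+\epsilon^2+\zeta/(1-\epsilon)<1$, then*

$$\lim_{m\to\infty}\frac{\omega q}{v_\infty}=1-\epsilon^2 .$$

*(ii) For every ε,*

$$\inf_{m,\zeta,N}\frac{V_{\rm SP}(2)}{V^*(2)}\le\frac{2q}{1+q^2}\le\frac{27}{25}\,(1-\epsilon^2).$$

*Proof:* The rule retries a channel whose last two readings were both idle. See Appendix D.

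Theorems 1 and 4(i) identify the worst-case loss exactly. For small ζ, the condition in (i) covers every $\epsilon<(\sqrt5-1)/2$.

**Theorem 5.** *Let $k\ge2$ and $q_k=4\sin^2\frac{\pi}{4k+2}$. Fix $q\in(q_k,1)$, $\omega\in(0,1)$, and $\nu>0$. There are $m$ and ζ such that slow channels with the binary sensor $\delta=\zeta/q$ satisfy*

$$v_\infty\ge\omega\sqrt{q_k}-\nu .$$

*Proof:* The rule makes the waiting time on an idle channel follow a quarter period of a cosine. See Appendix E.

Letting $q\downarrow q_k$ and $\omega\uparrow1$ shows that the rate in Theorem 2 is approached. Since $q_{k+1}/q_k\to1$, the ratio $v_\infty/(\omega q)$ can be made $(1-o(1))/\sqrt q$ as $q\to0$.

### B. Energy Detection

In the Gaussian model of [1], the sensor takes $M$ independent zero-mean Gaussian samples. Their variance is $\sigma_0^2$ on an idle channel and $\sigma_0^2+\sigma_1^2$ on a busy one.

**Theorem 6.** *For every $M\ge1$, $\sigma_0,\sigma_1>0$, and $\zeta,\omega\in(0,1)$, slow channels satisfy $v_\infty>\omega q$ for all sufficiently large $m$.*

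*Proof:* We flag only very high energies. Such flags cost little to store compared with the budget they save. See Appendix F.

### C. Negatively Correlated Channels

No design earns more than $\omega$ per channel and slot, so $V_{\rm SP}\ge(1-\epsilon)V^*$ always holds. Without positive correlation, nothing better is true.

**Proposition 1.** *Fix $q\in(0,1)$. Let $\beta=1/m$ and $\alpha=1-1/m^2$, and use the binary sensor with $\delta=\zeta/q$. Then*

$$\lim_{\zeta\to0}\ \liminf_{m\to\infty}\ v_\infty/\omega=1 .$$

*Proof:* The rule deliberately skips one slot after each ACK. See Appendix G.

### D. Examples

*1) Two Channels and Two Slots.* Take slow channels with $\omega=1/2$ and a binary sensor with $q=0.51$, and let $\delta\to0$ and $m\to\infty$. In slot 1, access both channels if both read idle, and otherwise access neither. If an ACK arrives, use the SP test in slot 2. If none arrives, the belief tends to the uniform law on $\{00,01,10\}$. In that case, access a channel in slot 2 when it reads idle and the other reads busy.

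Both joint decisions have collision probability $(1/2+o(1))\delta<\zeta$. The total reward per channel tends to $1/2+q/4=0.6275$, against $0.51$ for the SP design.

*2) The Sensors of [1].* Let $\zeta=0.05$, and let all channels be positively correlated and sensed. With $M=10$ and an SNR of 5 dB, $\epsilon\approx0.089$, so separation loses less than 0.8%. With $M=1$ and an SNR of 10 dB, $\epsilon\approx0.835$, and the SP throughput per channel is about $0.165\,\omega$. Theorems 1 and 2 cap the long-run optimum at about $\min(0.545\,\omega,\ 0.406\sqrt\omega)$.

## VI. Conclusion

Separation can fail even when the channels are independent, identical, and all sensed, because the acknowledgements can serve as a memory. For positively correlated channels, the loss is at most quadratic in the false alarm probability, and the optimum obeys a square-root law. These bounds justify the SP design for good sensors and show that it can be far from optimal for poor ones.

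Our constructions are asymptotic in $N$ and, unlike the SP design, need the Markov parameters to guarantee (1). We have not determined the exact worst-case factor outside the range of Theorem 4(i), or the size of the gain in Theorem 6. For $L<N$, our bounds do not compare the throughputs of different adaptive sensing policies.

## Appendix A: Proof of Theorem 1

Fix a positively correlated channel. Let $O(t)$ indicate that it is sensed and idle in slot $t$ but not accessed. Fix a value $h$ of $\mathcal H_{t-1}$ under which the channel is sensed in slot $t$. Let $s$ be the last earlier slot in which it was sensed. If there is none, put $s=0$ and $O(0)=0$.

**Lemma 2.** *With $b=\Pr\{S(t)=0\mid h\}$,*

$$\Pr\{K(t)=1\mid h\}\le\frac{q\beta}{1-\beta}\,b, \tag{4}$$

$$\Pr\{O(t)=1\mid h\}\ge\epsilon\Pr\{S(t)=1,\ O(s)=0\mid h\}. \tag{5}$$

*Proof:* Put $u_i=\Pr\{S(s)=i\mid h\}$ and $\gamma_i=\Pr\{S(t)=1\mid S(s)=i\}$. Positive correlation gives $\gamma_0\le\gamma_1\le\beta$.

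The data collected before slot $t$ depend on this channel only through slots up to $s$. Hence, given $h$ and $S(s)=i$, the channel is idle with probability $\gamma_i$. Moreover, $(S(t),Y(t))$ is then independent of everything else available to the transmitter, so $\Phi(t)$ is a randomized test of $Y(t)$. Let $x_i$ and $y_i$ be its access probabilities on a busy and an idle channel. Then $y_i\le g(x_i)$.

Put $w_i=u_i(1-\gamma_i)$, so that $w_0+w_1=b$. Constraint (1) reads $\sum_iw_ix_i\le\zeta b$. Concavity and monotonicity of $g$ give

$$\sum_iw_iy_i\le qb .$$

Since $\Pr\{K(t)=1\mid h\}=\sum_i\frac{\gamma_i}{1-\gamma_i}w_iy_i$ and $\gamma_i\le\beta$, we obtain (4).

If $s=0$, or if $K(s)=1$, then given $h$ the decision is already a randomized test of $Y(t)$, with no further conditioning. It overlooks an idle channel with probability at least ε, which gives (5).

Otherwise $K(s)=0$, so $O(s)=S(s)$, and

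$$\Pr\{O(t)=1\mid h\}=\sum_i\frac{\gamma_i}{1-\gamma_i}\,w_i(1-y_i)\ge\frac{\gamma_0}{1-\gamma_0}\,\epsilon b\ge\epsilon u_0\gamma_0 .$$

The last expression is the right side of (5). ∎

Let $I$ be the expected number of sensed idle slots, and let $\bar O=\mathbb E\sum_{t\le T}O(t)$. Each overlooked slot serves as $s$ for at most one later slot. Summing (5) therefore gives $\bar O\ge\epsilon(I-\bar O)$. The expected number of ACKs is $I-\bar O\le I/(1+\epsilon)$. When $L=N$, we have $I=\omega T$, and (2) follows. ∎

## Appendix B: Proof of Theorem 2

Put $c=1-\beta$, $\lambda=\beta-\alpha$, and $\kappa=q\beta$. Note that $\omega(1-\lambda)=\alpha$. Define

$$Z_t=\frac1c\Pr\{S(t)=0\mid\mathcal H_t\},\qquad \psi(x,z)=\max\Big\{z,\ \sqrt{\omega\,(x^2/\kappa+xz+z^2)}\Big\}$$

for $x,z\ge0$. The quadratic form is positive definite, so ψ is convex and positively homogeneous. Stationarity gives $\mathbb EZ_t=Z_0=\omega/\alpha$.

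Condition on $\mathcal H_{t-1}$. Write $z=Z_{t-1}$, $z'=1+\lambda z$, and $p=\Pr\{K(t)=1\mid\mathcal H_{t-1}\}$. The channel is busy in slot $t$ with probability $cz'$. Thus (4) gives $p\le\kappa z'$, which also holds if the channel is not sensed. We claim that

$$\psi(1,z)-\psi(1-p,z')\le\alpha z. \tag{6}$$

Suppose first that $\psi(1,z)=z$. Since $cz\le1$, we have $z'\ge(c+\lambda)z=(1-\alpha)z$, and (6) follows. Otherwise,

$$\begin{aligned}
\psi(1,z)^2-\psi(1-p,z')^2&\le\omega\big[p(2-p)/\kappa+z+z^2-(1-p)z'-z'^2\big]\\
&\le\omega\big[z'+z+z^2-z'^2\big]\\
&=\omega(z+z')(1+z-z')=\alpha z(z+z').
\end{aligned}$$

Dividing by $\psi(1,z)+\psi(1-p,z')\ge z+z'$ gives (6).

An ACK forces $Z_t=0$, and $\mathbb E[Z_t\mid\mathcal H_{t-1}]=z'$. Jensen's inequality and (6) give

$$\mathbb E[\psi(1,Z_t)\mid\mathcal H_{t-1}]\ge p\,\psi(1,0)+\psi(1-p,z')\ge p\sqrt{\omega/\kappa}+\psi(1,z)-\alpha z .$$

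Taking expectations and summing over $t$,

$$\sqrt{\omega/\kappa}\ \mathbb E\sum_{t\le T}K(t)\le\omega T+\mathbb E\psi(1,Z_T)-\psi(1,Z_0).$$

Finally, $\psi(1,Z_T)\le\psi(1,0)+\psi(0,Z_T)=\sqrt{\omega/\kappa}+Z_T$ and $\psi(1,Z_0)\ge Z_0=\mathbb EZ_T$. The theorem follows. ∎

## Appendix C: Proof of Theorem 3

We use three standard facts; see [10], [12], [15]. Let $(X_l,Z_l)$, $l\le\mu$, be i.i.d. on finite alphabets. Let $f$ be an independent, uniformly random function from sequences $X^\mu$ to strings of $\lceil\rho\mu\rceil$ bits.

- **(F1)** If $\rho>H(X\mid Z)$, then $X^\mu$ can be decoded from $(f,f(X^\mu),Z^\mu)$ with error probability exponentially small in μ.
- **(F2)** If $\rho<H(X\mid Z)$, then replacing $f(X^\mu)$ by an independent uniform string changes the law of $(f,Z^\mu,f(X^\mu))$ by an exponentially small amount in total variation.
- **(F3)** Below the capacity of a discrete memoryless channel, there are codes with exponentially small maximal error probability.

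Fact (F2) remains true if one coordinate of $X^\mu$ is also disclosed. Fixing that coordinate leaves a uniformly random function of the others.

Choose each $\rho_a$ strictly between the two sides of (C2), and choose η with $\eta C>\sum_a\rho_a$. Use $d$ *data channels* and $\lceil\eta d\rceil$ *storage channels*, with $d$ as large as $N$ allows. Call a quantity *negligible* if it is exponentially small in $d$, uniformly over slots, channels, and the events considered.

Time is divided into frames of $d$ silent slots followed by $d^2$ active slots. We treat one frame, conditioning throughout on the preceding ACK history. Slots and ages are counted from the start of the active part. After the silent slots, the law of the occupancies is within $N|\beta-\alpha|^d$ of the stationary law in total variation. This distance is negligible.

### Step 1: The nominal scheme

Let the *cohort* $\mathcal C_s$ be the set of data channels acknowledged in slot $s$. For $l\in\mathcal C_s$, let $X_{l,a}$ and $J_{l,a}$ refer to the excursion that starts after slot $s$. Define

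$$W_{s,a}=f_{s,a}\big((X_{l,a})_{l\in\mathcal C_s}\big),\qquad 1\le a<k,$$

a string of $\lceil\rho_a|\mathcal C_s|\rceil$ bits. The functions $f_{s,a}$, one for each possible cohort size, are independent and uniformly random. Their collection $F$ is public and will be fixed at the end.

In slot $t$, the strings $W_{t-a,a}$ can be computed from the current flags and $\mathcal H_{t-1}$. Concatenate them, pad the result to a fixed length, and encode it using (F3) with block length $\lceil\eta d\rceil$. Access a storage channel if its code symbol is 1 and it passes the SP test. Under the stationary law, the ACKs of the storage channels are the output of the channel of capacity $C$.

In slot $t+1$, decode these strings from the ACKs. The side information $(X_{l,a+1},J_{l,a+1})$ for cohort $t-a$ is available from the current flags and $\mathcal H_t$. Use (F1) to recover the flags of slot $t$, and apply the local rule to each data channel with the recovered flags. This scheme uses only $F$, the ACK history, and current measurements. Let $P$ be its law.

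Let $Q$ be the law of the *ideal* process, which starts from stationarity and uses the true previous flags. Under $Q$, the data channels are independent copies of the local rule.

A channel that is busy for $k$ slots and then idle is given the SP test. Hence each data channel belongs to $\mathcal C_s$ with probability at least $(1-\omega)(1-\alpha)^{k-1}\alpha q>0$. All cohorts therefore have size at least a fixed multiple of $d$, except with negligible probability.

Given a cohort, its excursions are i.i.d. By (F1), (F3), and a union bound, the decoders run on the ideal process make no error, except with negligible probability. The two processes can be coupled until the first error. Thus the total variation distance between $P$ and $Q$ is negligible.

### Step 2: The hashes reveal almost nothing about one channel

Fix a data channel $j$, a slot $t$, and $a\in\{2,\dots,k\}$. Put

$$\Delta=1_{[S_j(t)=0]}\,(\Phi_j(t)-\zeta).$$

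By (C1), there is a constant $\gamma>0$ such that

$$\mathbb E\big[1_{[S(a)=0]}(\Phi(a)-\zeta)\mid\tau\ge a\big]\le-\gamma\qquad\text{for }2\le a\le k.$$

Let $E$ be any event determined by $(F,\mathcal H_{t-1})$ on which $j$ has age $a$ in slot $t$. We claim that

$$\mathbb E_Q[\Delta1_E]\le-\gamma\,Q(E)+\text{negligible}. \tag{7}$$

Put $s=t-a$. Let $\mathcal G$ consist of:

- the evolution of all data channels through slot $s$;
- the entire evolution of the data channels outside $\mathcal C_s$;
- the occupancies and SP test outcomes of the storage channels;
- for each $l\in\mathcal C_s$, the value $J_{l,a}$ and, if $J_{l,a}<a$, the evolution of $l$ after its ACK in slot $s+J_{l,a}$.

A member of $\mathcal C_s$ contributes nonblank symbols to earlier cohorts only through slot $s$. It contributes to later cohorts only after its next ACK. Hence $\mathcal G$ and $F$ determine all hashes of other cohorts written before slot $t$. It follows that $\mathcal H_{t-1}$ is a function of $\mathcal G$, $F$, and $W_{s,1},\dots,W_{s,a-1}$.

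An ACK occurs only on an idle channel, and the rule uses no memory at age 1. Consequently, given $\mathcal G$, the excursions of $\mathcal C_s$ are independent, and each has its original law conditioned on $J_{l,a}$.

Now replace $W_{s,a-1},\dots,W_{s,1}$, in this order, by independent uniform strings. To replace $W_{s,i}$, condition on the evolution through slot $s$, disclose the excursion of $j$, and apply (F2). The source is $X_{l,i}$ and the side information is $(X_{l,1},\dots,X_{l,i-1},J_{l,a})$. Since $J_a$ is a function of $J_k$,

$$\rho_i<H(X_i\mid X_1,\dots,X_{i-1},J_k)\le H(X_i\mid X_1,\dots,X_{i-1},J_a),$$

as (F2) requires. The earlier hashes are determined by the side information and their own hash functions. The rest of $\mathcal G$ is conditionally independent of the source. Each replacement therefore changes the joint law of $(\mathcal G,F,W_{s,1},\dots,W_{s,a-1},\Delta)$ negligibly.

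After all replacements, the variables that determine $E$ carry no information about the excursion of $j$ beyond $J_{j,a}=a$. The conditional mean of Δ on $E$ is then at most $-\gamma$. Since $|\Delta|\le1$, this proves (7).

### Step 3: Enforcing the constraint for every history

Call $(j,t)$ *unsafe* if $\mathbb E_P[\Delta\mid F,\mathcal H_{t-1}]>0$. Storage channels, and data channels of age 1 or of age above $k$, are never unsafe. They are accessed only if a test of their own current measurement passes, and that test passes a busy channel with probability at most ζ.

Let $E$ be the event that $(j,t)$ is unsafe and has age $a\in\{2,\dots,k\}$. Step 1 and (7) give

$$0\le\mathbb E_P[\Delta1_E]\le-\gamma\,Q(E)+\text{negligible}.$$

So $Q(E)$, and hence $P(E)$, is negligible. By a union bound, the probability that the frame contains an unsafe pair is negligible.

The final design follows the nominal scheme until the first slot with an unsafe pair. It is silent from that slot to the end of the frame. This stopping decision depends only on $F$ and the ACK history, so (1) holds for every value of $F$.

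By the elementary renewal theorem, the data channels earn $d^3(\omega/A-o(1))$ expected ACKs in the frame. Fix a value of $F$ that does at least this well. A frame has $d^2+d$ slots, and $N=(1+\eta)d+O(1)$. Hence $v_\infty\ge\omega/(A(1+\eta))$. Letting $\rho_a\downarrow R_a$ and $\eta\downarrow R/C$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

*(i)* Take $k=2$ and $U=1-Y$. Use the SP test at age 1. At age 2, access if and only if the last two readings are both 1. Then

$$\Pr\{\Phi(2)=1\mid S(2)=0,\tau\ge2\}=\delta\,\frac{\beta\epsilon+(1-\alpha)\delta}{\beta\epsilon+1-\alpha}\ \longrightarrow\ \delta\,\frac{\epsilon+\delta}{1+\epsilon}$$

as $m\to\infty$. The limit is below $\zeta=(1-\epsilon)\delta$ exactly when $\epsilon+\epsilon^2+\delta<1$. Thus (C1) holds for large $m$.

Given $\tau\ge2$, a raised flag implies a busy channel, and an unraised flag does not. Lemma 1 gives (C2) and $R\le H(U(1))\to0$. By (3), $A\to1+\epsilon$, while $C$ does not depend on $m$. Theorem 3 gives $\liminf_mv_\infty\ge\omega/(1+\epsilon)$, and Theorem 1 gives the matching upper bound.

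*(ii)* Use the SP test on the data channels in slot 1. In slot 2, use it again on those that were acknowledged. Access each of the others if and only if both of its readings are 1.

Appendix C applies with $k=2$, no silent slots, and a single cohort consisting of all data channels. The only change is that $S(1)$ has the stationary law in each excursion, so the excursions are still i.i.d.

Fix $q$, and let $\delta\to0$ and then $m\to\infty$. The collision probability in (C1), divided by δ, is $\Pr\{Y(1)=1\mid S(2)=0,\tau\ge2\}$, which tends to 0. So (C1) eventually holds. The proof of Lemma 1 gives (C2). At $\delta=0$ we have $R\le H(S(1)\mid S(2))$, which tends to 0. The fraction of storage channels can therefore be made arbitrarily small.

The reward per data channel tends to $\omega(q+q^2+\epsilon)=\omega(1+q^2)$, against $2\omega q$ for the SP design. This proves the first inequality. For the second, note that $1-\epsilon^2=q(2-q)$, and that $(1+q^2)(2-q)/2$ has minimum $25/27$ on $[0,1]$, attained at $q=1/3$. ∎

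## Appendix E: Proof of Theorem 5

Put $\theta=\pi/(2k+1)$ and

$$u_a=\frac{\cos((a+\frac12)\theta)}{\cos(\theta/2)},\qquad G_a=\sum_{i<a}u_i=\frac{\sin a\theta}{\sin\theta}.$$

Then

$$1=u_0>u_1>\dots>u_k=0,\qquad u_{a-1}-u_a=q_kG_a,\qquad G_k=1/\sqrt{q_k}.$$

Let $r_a=1-u_a/u_{a-1}=q_kG_a/u_{a-1}$ and $U=1-Y$. At age 1, access with probability $r_1=q_k<q$ if $Y(t)=1$. At age $a\in\{2,\dots,k\}$, access with probability $r_a$ if $Y(t-1)=Y(t)=1$. On a channel that stays idle, $\Pr\{\tau>a\}=u_a$.

For this rule, (C1) is equivalent to

$$r_a\Pr\{Y(a-1)=1\mid S(a)=0,\ \tau\ge a\}<q. \tag{8}$$

For fixed $m$ and $q$, the left side of (8), the entropies in (C2), and $A$ are continuous in δ at $\delta=0$. The capacity $C$ depends only on $\omega q$. It therefore suffices to check (8) and (C2) at $\delta=0$, where $U=1-S$, and to evaluate $A$ and $R$ there. Put $c=1-\beta$.

*Condition (C1).* Paths with two or more transitions before slot $k+1$ have probability $O(m^{-2})$. Hence

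$$\Pr\{S(a)=0,\ \tau\ge a\}=cG_a+O(m^{-2}),$$

$$\Pr\{S(a-1)=1,\ S(a)=0,\ \tau\ge a\}=cu_{a-1}+O(m^{-2}).$$

The left side of (8) tends to $r_au_{a-1}/G_a=q_k<q$.

*Condition (C2).* If $\tau\le a$, then $J_{a+1}$ determines $X_a$. The event $\{\tau>a,\ U(a+1)=1\}$ has probability $O(1/m)$, so it contributes $O(1/m)$ to $R_a$. The event $\{\tau>a,\ U(a+1)=0\}$ has probability tending to $u_a>0$, and on it $U(a)=1$ has conditional probability $O(m^{-2})$. Therefore $R_a=O(1/m)$.

For the other side of (C2), consider the event $\{\tau\ge k,\ U(1)=\dots=U(a-1)=0\}$. Its probability tends to $u_{k-1}>0$, and on it $U(a)=1$ has conditional probability $\Theta(1/m)$. Therefore

$$H(X_a\mid X_1,\dots,X_{a-1},J_k)=\Omega\Big(\frac{\log m}{m}\Big),$$

and (C2) holds for large $m$.

Finally, $R\to0$, and (3) gives $A\to G_k=1/\sqrt{q_k}$. Choose $m$ large, then $\delta>0$ small, and apply Theorem 3. ∎

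## Appendix F: Proof of Theorem 6

The SP test accesses when the measured energy is below a threshold. Raise the flag when the energy exceeds a larger level $x$. Let $p_0$ and $p_1$ be the probabilities of a flag on a busy and an idle channel. The chi-square tails satisfy

$$\ln p_1\sim-\frac{x}{2\sigma_0^2},\qquad \ln p_0\sim-\frac{x}{2(\sigma_0^2+\sigma_1^2)}$$

as $x\to\infty$. Hence $p_1=o(p_0)$ and $H_b(p_1)=o(p_0)$, where $H_b$ is the binary entropy function.

Take $k=2$, and use the SP test at age 1. At age 2, do not access if the previous flag was raised. Otherwise, use the Neyman–Pearson test with miss probability $\zeta'=\zeta(1+p_0/2)$, which is below 1 for large $x$.

As $m\to\infty$, the collision probability in (C1) tends to

$$\zeta'\Big(1-\frac{p_0+p_1}{1+\epsilon}\Big)\le\zeta\Big(1-\frac{p_0^2}4\Big)<\zeta .$$

Given $\tau\ge2$, the flag $U(1)$ is raised with probability $p_0$ on a busy channel and $p_1/\epsilon$ on an idle one. These differ for large $x$. Lemma 1 gives (C2) and $\limsup_mR\le H_b(p_1)$.

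By (3),

$$A\to A_0=1+\epsilon+\frac{\epsilon-(\epsilon-p_1)\,g(\zeta')}q .$$

Since $1/q=1+\epsilon+\epsilon^2/q$,

$$\frac1q-A_0\ge\frac{\epsilon\,(g(\zeta')-q)-p_1}q .$$

The function $g$ has a positive derivative at ζ. For large $x$, the right side is therefore at least a positive constant times $p_0$. Because $H_b(p_1)=o(p_0)$, we can fix $x$ so that $A_0(1+H_b(p_1)/C)<1/q$. Theorem 3 then gives $v_\infty>\omega q$ for all large $m$. ∎

## Appendix G: Proof of Proposition 1

Take $k=2$ and $U=1-Y$. Do not access at age 1. At age 2, access if and only if $Y(1)=0$ and $Y(2)=1$. The collision probability in (C1) is at most

$$\delta\Pr\{S(1)=0\mid S(2)=0\}=\delta\,\frac{1-\alpha}{1-\alpha+\beta}=\frac{\delta}{m+1},$$

which is below $\zeta=q\delta$ for large $m$. Lemma 1 gives (C2) and $\limsup_mR\le H_b(\delta)$.

As $m\to\infty$, (3) gives $A\to1+\delta/q$. Also $\omega\to1/2$, so $C$ tends to a positive limit $C_0$ that depends only on $q$. By Theorem 3,

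$$\liminf_{m\to\infty}\frac{v_\infty}\omega\ge\frac1{(1+\delta/q)\,(1+H_b(\delta)/C_0)} .$$

The right side tends to 1 as $\zeta\to0$, and $v_\infty\le\omega$ always holds. ∎
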